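# Adversarial Bandits with Symmetric Noise: Every Tail, Unknown Contamination, and Hidden Privacy Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandits in which each loss is a bounded center plus symmetric noise. Both the center and the noise law may change every round, and the feedback is Huber-contaminated at level $\beta$. We determine the minimax regret, up to a universal constant, for every bound on the noise tails. One algorithm attains all these rates, given only the number of actions $K$. For noise with a bounded $\alpha$-th moment, $\alpha\in(0,2]$, the regret over $T$ rounds is
$$\Theta\big(K^{\frac{\alpha}{2+\alpha}}T^{\frac{2}{2+\alpha}}+T\beta^{\frac{\alpha}{1+\alpha}}\big).$$
For $\alpha<2$, both terms are polynomially better than what is possible without symmetry, and polynomially worse than in stochastic bandits with symmetric noise. The same algorithm is optimal under local differential privacy for every sequence of personal privacy budgets in $(0,1]$, even when the budgets are hidden.

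## 1 Introduction

Heavy-tailed adversarial bandits are usually specified by a bound on the $\alpha$-th moment of the losses, with $\alpha\in(1,2]$. The minimax regret is then of order $K^{1-1/\alpha}T^{1/\alpha}$, as in the stochastic problem (Bubeck et al., 2013; Zhao et al., 2025).

The paper *Follow-the-Perturbed-Leader for Adversarial Bandits: Heavy Tails, Robustness, and Privacy*, cited below as [FTPL], connects this model with Huber contamination and Local Differential Privacy (LDP). Its Remark 9 argues that the adversarial problem remains no harder than the stochastic one under contamination. Its private application produces losses of a special form: a bounded adversarial value plus *symmetric* noise. The analysis uses only the second moment of these losses.

In stochastic bandits, symmetry is known to restore $\widetilde O(\sqrt T)$ regret, even for noise without a mean. This suggests a question: *how much of that benefit survives when an adversary chooses the symmetric loss distributions?*

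**Our contributions.** We answer this question up to universal constants.

**(i)** We characterize the minimax regret for every tail envelope and every contamination level (Theorem 1). The algorithm knows neither of them, nor the horizon.

**(ii)** Under a constant bound on the $\alpha$-th moment, we obtain the middle row below (Section 8). Symmetry therefore separates adversarial from stochastic bandits.

| Loss distributions | Regret |
|---|---|
| Symmetric, stochastic | $\widetilde O(\sqrt{KT}+T\beta)$ |
| **Symmetric, adversarial** | $\Theta(K^{\frac{\alpha}{2+\alpha}}T^{\frac2{2+\alpha}}+T\beta^{\frac{\alpha}{1+\alpha}})$ |
| Not necessarily symmetric, $\alpha>1$ | $\Omega(K^{1-\frac1\alpha}T^{\frac1\alpha}+T\beta^{1-\frac1\alpha})$ |

**(iii)** When each user has a personal privacy budget, we determine the optimal regret for every sequence of budgets. Hiding the budgets from the learner costs only a constant factor (Section 9).

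## 2 Related Work

**Adversarial Bandits with Heavy Tails.** Huang et al. (2022) obtain $O(K^{1-1/\alpha}T^{1/\alpha})$ regret under a truncated non-negativity assumption. Cheng et al. (2024) remove the assumption at a logarithmic cost, and Zhao et al. (2025) remove that cost. To our knowledge, this is the best previous guarantee for our model. It requires $\alpha>1$ and $\beta=0$.

The contaminated model is from [FTPL], where $\alpha$, $\beta$ and the moment bound are known. We do not use its upper bounds, for the reason given in Section 5.

**Symmetric Noise.** Zhong et al. (2021) and Kornilov et al. (2024) obtain $\widetilde O(\sqrt T)$ regret in stochastic problems with symmetric heavy tails. Novikov et al. (2023) study robust estimation of a fixed center of symmetry. That symmetry reduces clipping bias is familiar in optimization (Chen et al., 2020).

**Unknown Parameters.** Adaptation to unknown moments has an unavoidable cost in general (Genalti et al., 2024; Genalti & Metelli, 2026). In stochastic bandits it becomes possible under symmetry and related conditions (Tamás et al., 2024; Do & Nguyen, 2026). Shibukawa & Ito (2026) obtain adaptation with full information.

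**Noisy and Private Feedback.** Agarwal & Singh (2017) and Tossou & Dimitrakakis (2017) treat a common, known privacy budget. The closest precursor of Section 9 is Resler & Mansour (2019), who study binary adversarial losses flipped at constant or randomly varying rates.

**Borrowed Tools.** We use Follow-the-Regularized-Leader (FTRL) with square-root regularization (Audibert & Bubeck, 2009), probability-dependent thresholds and doubling (Huang et al., 2022), and bonuses that offset truncation (Zhao et al., 2025). Regularizing the masses of nested sets follows mirror descent on trees (Bubeck et al., 2019). Our pairwise comparison of thresholds is inspired by Lepski's method (Lepski, 1990).

## 3 Problem Setup

There are $K\ge2$ actions and $T\ge K$ rounds. An oblivious adversary fixes clean distributions $P_{t,i}$ and arbitrary contaminating distributions $Q_{t,i}$.

**Assumption 1** (Symmetric Losses). A loss $\ell_{t,i}\sim P_{t,i}$ has the form $\mu_{t,i}+\xi_{t,i}$, where $\mu_{t,i}\in[-1,1]$ is deterministic and $\xi_{t,i}$ has the same law as $-\xi_{t,i}$.

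In round $t$ the learner plays $a_t$ and observes only $Y_{t,a_t}$, where
$$Y_{t,i}\sim(1-\beta)P_{t,i}+\beta Q_{t,i}$$
is drawn independently of the past and of $a_t$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\mu_{t,a_t}-\min_{i}\sum_{t=1}^T\mu_{t,i}.$$
When the losses have means, this is the usual pseudo-regret.

**Definition 1** (Tail Envelope). A finite random variable $X\ge0$ is an *envelope* of the instance if $\mathbb P(|\xi_{t,i}|>x)\le\mathbb P(X>x)$ for all $t,i$ and $x\ge0$.

We write $\operatorname{clip}_r$ for projection onto $[-r,r]$ and $C$ for universal constants, which we do not optimize.

## 4 Main Results

Given $X$, put $V=1+X$, and define $\rho_X$ and $B_X(\beta)$ by
$$K\rho_X^2=T\,\mathbb E\min\{1,V^2/\rho_X^2\},\qquad B_X(\beta)=\inf_{r\ge0}\{\mathbb P(V>r)+\beta r\}.\tag{1}$$
By continuity and monotonicity, the first equation has a unique positive solution, and $\rho_X\ge1$. Also $\beta\le B_X(\beta)\le1$.

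**Theorem 1** (Minimax Regret for Every Tail). *For every $X$ and $\beta\in[0,1]$, Algorithm 1 satisfies*
$$R_T\le C\big(K\rho_X^2+TB_X(\beta)\big)$$
*on all instances with envelope $X$. Every algorithm, even one that knows $X,\beta,T$, has regret at least $\frac1{200}\big(K\rho_X^2+TB_X(\beta)\big)$ on some such instance.*

*Remark 1.* A standard Gaussian envelope gives the rate $\sqrt{KT}+T\beta\sqrt{\ln(e/\beta)}$. A standard Cauchy envelope gives $K^{1/3}T^{2/3}+T\sqrt\beta$.

The upper bound follows from a guarantee that needs no envelope. For $\rho,r\ge1$, let
$$D(\rho)=\sum_{t=1}^T\Big(\frac1{\rho^2}+2\max_i\mathbb E\min\Big\{1,\frac{Y_{t,i}^2}{\rho^2}\Big\}\Big),\qquad \tau_t(r)=\max_i\mathbb P(|Y_{t,i}|>r).$$

**Theorem 2** (Regret on Each Instance). *Under Assumption 1, for every $\rho_0\ge1$ with $D(\rho_0)\le K\rho_0^2$ and every $r\ge1$, Algorithm 1 satisfies*
$$R_T\le CK\rho_0^2+14\sum_{t=1}^T\tau_t(r)+8\beta rT.$$
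*In particular, if $\beta=0$, letting $r\to\infty$ gives $R_T\le CK\rho_0^2$.*

Section 7 proves the upper bounds, and Appendix A proves the lower bound.

## 5 Challenges and Useful Insights

**Clipping has an observable bias.** Skipping large losses, as in [FTPL], wastes symmetry. If $\mu=1$ and $\xi=\pm r$, it discards $1+r$ and keeps $1-r$, creating a bias of order $r$. Clipping behaves much better.

**Lemma 1.** *Let $Y=Y_{t,i}$, $\mu=\mu_{t,i}$ and $r\ge1$. Then*
$$|\mathbb E\operatorname{clip}_r(Y)-\mu|\le2\,\mathbb P(|Y|>r)+2\beta r.$$

*Proof.* Condition on a clean observation with $|\xi|=x$. The clipped mean is $\frac12[\operatorname{clip}_r(x+\mu)-\operatorname{clip}_r(x-\mu)]$. It lies between $0$ and $\mu$, because clipping is nondecreasing and 1-Lipschitz. So the error is at most $1$.

The error is zero unless one of $\mu\pm x$ lies outside $[-r,r]$. In that case $|Y|>r$ has conditional probability at least $1/2$. Finally, contaminated observations contribute at most $\beta(r+1)\le2\beta r$. ∎

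**The right threshold depends on $\beta$.** The learner can estimate the first term of Lemma 1, but it does not know the second. Clean heavy tails call for a large threshold, while contamination calls for a small one.

We keep one expert for each pair of an action and a threshold. Two experts are always compared at the *smaller* of their thresholds, and the clipping bias is charged to the expert who owns that threshold. An expert with threshold $r$ then pays neither for contamination above $r$ nor for clipping below $r$. The comparisons are antisymmetric, so they cancel under the learner's weights.

**Symmetric perturbations do not handle signed losses.** One might try to aggregate these experts with the Laplace-perturbed leader of [FTPL]. However, Theorem 1 of that paper does not hold as stated.

**Proposition 1.** *For $K=2$, $\sigma=1$ and any fixed $\alpha\in(1,2]$, Algorithm 1 of [FTPL] has regret at least $(1/2-o(1))T$ on a deterministic sequence with losses in $\{-1,0\}$.*

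The proof is in Appendix B. We use FTRL with exploration instead.

## 6 Algorithm Design

The algorithm runs in epochs $J=1,2,\dots$. In epoch $J$, set
$$\rho=2^J,\qquad\lambda=K\rho^2,\qquad\gamma=\rho^{-2},\qquad\theta_k=1500\sqrt\lambda\,2^k\quad(0\le k\le J).$$
Expert $(i,j)\in[K]\times\{0,\dots,J\}$ recommends action $i$ and threshold $2^j$. For a distribution $q$ on experts, define
$$x_i=\sum_jq_{i,j},\qquad w_j=\sum_iq_{i,j},\qquad u_{i,k}=\sum_{j\le k}q_{i,j},\qquad\Psi(q)=2\sum_{i,k}\theta_k\sqrt{u_{i,k}}.$$
The cumulative masses $u_{i,k}$ and geometric weights $\theta_k$ let us avoid any factor depending on the number of thresholds.

---
**Algorithm 1** FTRL with Pairwise Clipping

**Input:** $K$. At the start of each epoch, set all scores $G(i,j)$ to zero. In each round:

1. Choose a distribution $q$ maximizing $\langle q,G\rangle+\Psi(q)$.
2. Set $p_i=(1-\gamma)x_i+\gamma/K$ and $s_i=\min\{\rho,\sqrt{\lambda p_i}\}$.
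3. Play $a\sim p$, observe $Y$, and compute
$$Z=\operatorname{clip}_{s_a}(Y),\quad b=\mathbb I\{|Y|>s_a\},\quad c_k=\operatorname{clip}_{2^k}(Z),\quad n_k=\mathbb I\{|Z|>2^k\}.$$
4. With $I_i=\mathbb I\{a=i\}$, add to each $G(i,j)$ the gain
$$g(i,j)=\sum_{k=0}^J\frac{q_{a,k}-w_kI_i}{p_a}\,c_{\min\{j,k\}}+2\sum_{k<j}\frac{q_{a,k}+w_kI_i}{p_a}\,n_k+\frac{2I_i}{p_a}\,b-5\Big(1+\frac{I_i}{p_a}\Big)n_j.\tag{2}$$
5. Set $d=\gamma+Z^2/s_a^2$. If the sum of $d$ over this epoch has reached $\lambda$, move to the next epoch.
---

The first term of (2) estimates the learner's regret to action $i$. The second compensates for the bias of thresholds below $2^j$, and the third for the bias of the cap $s_i$. The last term charges the expert for exceedances of its own threshold.

## 7 Analysis

Until Section 7.3 we work within one epoch and suppress the round index. Let $\mathbb E_t$ denote expectation given the past. The definitions give
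$$x_i\le2p_i,\qquad1\le s_i\le\rho,\qquad n_0\ge\dots\ge n_J=0,\qquad b\le Z^2/s_a^2.\tag{3}$$
Since $d\le5/4$, the sum of $d$ over an epoch is at most $2\lambda$.

### 7.1 Bounding the Clipping Error

**Lemma 2** (Regret Decomposition). *For every expert $(i,j)$,*
$$\langle p,\mu\rangle-\mu_i\le\mathbb E_t[g(i,j)+4d]+14\,\tau_t(2^j)\,\mathbb I\{j<J\}+4\beta2^j.$$

*Proof.* Let $m_h(k)$, $\nu_h(k)$ and $\bar b_h$ be the means of $c_k$, $n_k$ and $b$, given the past and $a=h$. Put $\bar\nu=\max_h\nu_h(j)$, so that $\bar\nu\le\tau_t(2^j)\mathbb I\{j<J\}$.

Given $a=h$, the value $c_k$ is $Y$ clipped at $\min\{2^k,s_h\}$. The indicator that this clipping is active is at most $n_k+b$. Lemma 1 gives
$$|m_h(k)-\mu_h|\le2\nu_h(k)+2\bar b_h+2\beta2^k.\tag{4}$$
Writing $l=\min\{j,k\}$, equation (2) yields
$$\mathbb E_tg(i,j)\ge\sum_{h,k}q_{h,k}\Big[m_h(l)-m_i(l)+2\,\mathbb I\{k<j\}\big(\nu_h(k)+\nu_i(k)\big)\Big]+2\bar b_i-10\bar\nu.$$
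Apply (4) to both means. For $k<j$ the $\nu$ terms cancel, and for $k\ge j$ they cost at most $4\bar\nu$. The terms in $\bar b_i$ also cancel. Hence
$$\mathbb E_tg(i,j)\ge\langle x,\mu\rangle-\mu_i-2\langle x,\bar b\rangle-14\bar\nu-4\beta2^j.$$
Finally, $\langle p-x,\mu\rangle\le2\gamma$, and (3) gives $2\gamma+2\langle x,\bar b\rangle\le2\gamma+4\mathbb E_tb\le4\mathbb E_td$. ∎

### 7.2 Bounding the FTRL Regret

The bounds in this subsection hold for every sequence of observations. Define
$$N=\sum_k\Big(w_k+\frac{q_{a,k}}{p_a}\Big)n_k.$$

**Lemma 3** (Cancellation). $\langle q,g\rangle\le4b-N$.

*Proof.* The $q$-average of the first term of (2) is
$$\frac1{p_a}\sum_{j,k}(w_jq_{a,k}-w_kq_{a,j})\,c_{\min\{j,k\}}=0.$$
The average of the second is at most $\frac2{p_a}\sum_k(q_{a,k}+w_kx_a)n_k\le4N$. The third averages to $2x_ab/p_a\le4b$, and the fourth to $-5N$. ∎

The negative term $-N$ will pay for the stability of all levels below $J$. Let $\Phi(G)=\max_q\{\langle q,G\rangle+\Psi(q)\}$.

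**Lemma 4** (Single-Step Stability). $\Phi(G+g)-\Phi(G)\le\langle q,g\rangle+N+2Z^2/s_a^2$.

*Proof.* **Step 1: differences between levels.** Put $\delta_{i,k}=g(i,k)-g(i,k+1)$ for $k<J$, and $\delta_{i,J}=g(i,J)$. For any distribution $q'$ with cumulative masses $u'$,
$$\langle q',g\rangle=\sum_{i,k}u'_{i,k}\delta_{i,k}.$$
Let $M_i=1+I_i/p_a$. We have $\sum_k(q_{a,k}+w_kI_i)/p_a\le2M_i$ and $|c_{k+1}-c_k|\le2^kn_k$. Bounding (2) term by term gives
$$|\delta_{i,k}|\le(2\cdot2^k+4+5)M_in_k\quad(k<J),\qquad|\delta_{i,J}|\le M_i(2|Z|+4n_0+2b).$$
Set $z_k=2^kn_k$ for $k<J$, and $z_J=|Z|$. Since $n_0,b\le|Z|$, in all cases
$$|\delta_{i,k}|\le11M_iz_k,\qquad z_k\le2^k,\qquad\sqrt{u_{i,k}}\,M_i\le3/\sqrt{p_a}.\tag{5}$$
For the last inequality, $M_i=1$ when $i\ne a$, while $u_{a,k}\le2p_a$ and $M_a\le2/p_a$. As $p_a\ge1/\lambda$, it follows that
$$\sqrt{u_{i,k}}\,|\delta_{i,k}|\le33\sqrt\lambda\,2^k\le\theta_k/2.\tag{6}$$

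**Step 2: the FTRL inequality.** At the maximizer $q$, all $u_{i,k}$ are positive, because the square root has infinite slope at zero. Fix $q'$ and write $v_{i,k}=\sqrt{u'_{i,k}}-\sqrt{u_{i,k}}$. First-order optimality of $q$ gives
$$\langle q',G\rangle+\Psi(q')\le\Phi(G)-\sum_{i,k}\frac{\theta_kv_{i,k}^2}{\sqrt{u_{i,k}}}.$$
In each coordinate $u'-u=2\sqrt u\,v+v^2$. By (6),
$$(u'-u)\delta-\frac{\theta v^2}{\sqrt u}\le2\sqrt u\,v\delta-\frac{\theta v^2}{2\sqrt u}\le\frac{2u^{3/2}\delta^2}{\theta}.$$
Summing and maximizing over $q'$, we obtain
$$\Phi(G+g)-\Phi(G)\le\langle q,g\rangle+\sum_kS_k,\qquad S_k:=\sum_i\frac{2u_{i,k}^{3/2}\delta_{i,k}^2}{\theta_k}.$$

**Step 3: summing over levels.** By (5) and $\sqrt{\lambda p_a}\ge s_a$,
$$S_k\le\frac{726\,z_k^2}{1500\cdot2^k\sqrt{\lambda p_a}}\sum_iu_{i,k}M_i\le\frac{z_k^2}{2^{k+1}s_a}\sum_{j\le k}\Big(w_j+\frac{q_{a,j}}{p_a}\Big).$$
For $k<J$ this vanishes unless $n_k=1$. In that case $2^k<s_a$ and $n_j=1$ for all $j\le k$, so $S_k\le2^kN/(2s_a)$. The powers $2^k<s_a$ sum to less than $2s_a$. Therefore $\sum_{k<J}S_k\le N$.

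For $k=J$, the last sum in the display is $1+x_a/p_a\le3$. Thus $S_J\le3Z^2/(2\rho s_a)\le2Z^2/s_a^2$. ∎

**Lemma 5.** *Over any epoch, complete or not, every expert satisfies $\sum_t\big(g_t(i,j)+4d_t\big)\le6020\lambda$.*

*Proof.* By Lemmas 3 and 4, $\Phi$ grows by at most $4b+2Z^2/s_a^2\le6d$ per round. Moreover, $\Phi(G)\ge G(i,j)$ and $\Phi(0)\le2\sqrt K\sum_k\theta_k\le6000\lambda$. Now use $\sum_td_t\le2\lambda$. ∎

### 7.3 Bounding the Cost of Restarts

*Proof of Theorem 2.* Choose an integer $m\ge0$ with $r\le2^m\le2r$. Let $\pi_J$ be the probability that epoch $J$ contains a round $t\le T$, and put $\lambda_J=K4^J$.

In epoch $J$, apply Lemma 2 to a best action and the level $j=\min\{m,J\}$. If $j<J$, then $j=m$ and $\tau_t(2^j)\le\tau_t(r)$. Whether a round belongs to epoch $J$ is determined by the past, so Lemma 5 gives
$$R_T\le6020\sum_J\pi_J\lambda_J+14\sum_t\tau_t(r)+8\beta rT.\tag{7}$$

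It remains to bound the first sum. Since $s_i^2=\rho^2\min\{1,Kp_i\}$,
$$p_i\min\{1,y^2/s_i^2\}\le(p_i+1/K)\min\{1,y^2/\rho^2\}.$$
Hence, during epoch $J$, $\mathbb E_td_t$ is at most the $t$-th summand of $D(2^J)$. Epoch $J+1$ starts only after these $d_t$ sum to at least $\lambda_J$. By Markov's inequality,
$$\lambda_J\pi_{J+1}\le\pi_JD(2^J).$$
Let $J_0\ge1$ be minimal with $2^{J_0}\ge\rho_0$, so that $2^{J_0}\le2\rho_0$. As $D$ is nonincreasing, $D(2^J)\le\lambda_{J_0}$ for all $J\ge J_0$. Thus $\pi_{J_0+n}\le2^{-n(n-1)}$, and
$$\sum_J\pi_J\lambda_J\le\lambda_{J_0}\Big(\frac13+\sum_{n\ge0}4^n2^{-n(n-1)}\Big)\le11\lambda_{J_0}\le44K\rho_0^2.$$
Substituting into (7) completes the proof. ∎

*Proof of the upper bound in Theorem 1.* Each $|\ell_{t,i}|$ is stochastically dominated by $V\ge1$. Therefore
$$D(\rho)\le3T\,\mathbb E\min\{1,V^2/\rho^2\}+2\beta T,\qquad\tau_t(r)\le\mathbb P(V>r)+\beta.$$
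Theorem 2 applies with $K\rho_0^2=3K\rho_X^2+2\beta T$. For every $r\ge1$, it gives
$$R_T\le C\big(K\rho_X^2+T\,\mathbb P(V>r)+\beta rT\big).$$
This also holds for $r<1$, since then $\mathbb P(V>r)=1$ and always $R_T\le2T$. Take the infimum over $r$. ∎

## 8 Heavy-Tailed Symmetric Losses with Huber Contamination

We now specialize to moment bounds. The noise need not have a mean when $\alpha<1$.

**Corollary 1.** *Let $\alpha\in(0,2]$ and $\sigma\ge1$. Over instances satisfying Assumption 1 and $\mathbb E|\xi_{t,i}|^\alpha\le\sigma^\alpha$, the minimax regret is, up to universal constants,*
$$T\min\Big\{1,\ \Big(\frac{\sigma^2K}{T}\Big)^{\frac\alpha{2+\alpha}}+(\sigma\beta)^{\frac\alpha{1+\alpha}}\Big\}.$$
*Algorithm 1 attains it without knowing $\alpha,\sigma,\beta$ or $T$.*

*Proof.* **Upper bound.** We have $\mathbb E|\ell_{t,i}|^\alpha\le4\sigma^\alpha$, and hence
$$D(\rho)\le9T(\sigma/\rho)^\alpha+2\beta T,\qquad\tau_t(r)\le4(\sigma/r)^\alpha+\beta.$$
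Let $A=T(\sigma^2K/T)^{\alpha/(2+\alpha)}\ge K$. At $\rho=\sqrt{A/K}$ we have $T(\sigma/\rho)^\alpha=A$. So Theorem 2 applies with $K\rho_0^2=9A+2\beta T$.

If $0<\sigma\beta\le1$, take $r=\sigma(\sigma\beta)^{-1/(1+\alpha)}\ge1$, for which
$$(\sigma/r)^\alpha=\beta r=(\sigma\beta)^{\alpha/(1+\alpha)}\ge\beta.$$
If $\beta=0$, let $r\to\infty$. In all cases $R_T\le2T$, which also covers $\sigma\beta>1$.

**Lower bound.** For $h\in(0,1]$, let $X$ equal $x_h=\sigma h^{-1/\alpha}$ with probability $h$, and $0$ otherwise. Every instance with envelope $X$ meets the moment bound.

For $h=\min\{1,\sigma^2K/T\}^{\alpha/(2+\alpha)}$, we have $Kx_h^2\ge Th$. Comparing the two sides of (1) at $\rho=\sqrt{Th/K}$ shows that $K\rho_X^2\ge Th$.

For $\beta>0$ and $h=\min\{1,\sigma\beta\}^{\alpha/(1+\alpha)}$, we have $B_X(\beta)\ge\min\{h,\beta x_h\}=h$. Apply Theorem 1 to both choices. ∎

*Remark 2* (The Stochastic Benchmark). Suppose the distributions do not depend on $t$, and $\alpha,\sigma$ are known. Put $\omega=4^{-1/\alpha}/\sigma$. Since $1-\cos y\le2|y|^\alpha$, we have $\mathbb E\cos(\omega\xi)\ge1/2$. Moreover, $\mathbb Ee^{\mathrm i\omega Y}$ is within $2\beta$ of $e^{\mathrm i\omega\mu}\,\mathbb E\cos(\omega\xi)$.

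By Hoeffding's inequality, the argument of the empirical mean of $e^{\mathrm i\omega Y}$ over $n$ pulls estimates $\omega\mu$ to within $O(\sqrt{\ln T/n}+\beta)$. The standard confidence-bound analysis then gives regret $O((\sqrt{KT\ln T}+\beta T)/\omega)$. This is the first row of the table in Section 1.

## 9 Local Differential Privacy with Hidden Personal Budgets

Let the losses be deterministic values in $[0,1]$, with $\beta=0$. User $t$ has a budget $\varepsilon_t\in(0,1]$, fixed in advance. The user reports the loss of the chosen action through an $\varepsilon_t$-LDP channel: changing the input changes the probability of any output event by a factor of at most $e^{\varepsilon_t}$. Define $\rho_\varepsilon\ge1$ by
$$K\rho_\varepsilon^2=\sum_{t=1}^T\min\Big\{1,\frac1{\rho_\varepsilon^2\varepsilon_t^2}\Big\}.$$

**Corollary 2.** *If user $t$ adds Laplace noise of scale $1/\varepsilon_t$, Algorithm 1 has regret at most $CK\rho_\varepsilon^2$ without being told any budget. Every learner has worst-case regret at least $K\rho_\varepsilon^2/20$, even if it knows all budgets and chooses the channels adaptively.*

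*Proof.* The reports are $\varepsilon_t$-LDP, satisfy Assumption 1, and have second moment at most $3/\varepsilon_t^2$. Thus $D(\rho)\le7\sum_t\min\{1,(\rho\varepsilon_t)^{-2}\}$, and Theorem 2 applies with $\rho_0=\sqrt7\rho_\varepsilon$. The lower bound is proved in Appendix A.3. ∎

*Remark 3.* If all but $m$ users have budget at least $\varepsilon$, the regret is $O(m+\sqrt{KT}/\varepsilon)$, however small the other budgets are. A bound based on moments of the reports becomes vacuous as even one budget tends to zero.

## 10 Conclusion

For symmetric adversarial losses, the two quantities in (1) determine the minimax regret, and one algorithm attains it for all tails and contamination levels. Our guarantees are in expectation and use a known range for the centers. High-probability bounds and structured action sets are natural next steps.

# Appendix

## A Proofs of the Lower Bounds

### A.1 A Testing Lemma

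We use the standard argument of Auer et al. (2002). Consider random environments $0,1,\dots,K$. Each draws an instance before play, independently across rounds.

**Lemma 6.** *Suppose the following hold for every $i\in[K]$ and every round $t$.*

1. *In environment $i$, the expected center of action $i$ is smaller than that of every other action by $\Delta_t\ge0$.*
2. *Given the past and $a_t$, the observation laws in environments $0$ and $i$ agree if $a_t\ne i$. If $a_t=i$, the KL divergence of the former from the latter is at most $k_t$.*

*If $\sum_tk_t\le K/8$, then some realized instance has $R_T\ge\frac14\sum_t\Delta_t$.*

*Proof.* Let $\mathbb P_i$ be the law of the interaction in environment $i$. The chain rule gives
$$\frac1K\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac1K\sum_tk_t\le\frac18.$$
By Pinsker's and Jensen's inequalities, $\frac1K\sum_i\mathbb P_i(a_t=i)\le\frac1K+\frac14\le\frac34$.

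The centers of round $t$ are independent of $a_t$. So the mean regret in environment $i$ is at least $\sum_t\Delta_t\mathbb P_i(a_t\ne i)$. Average over $i$. ∎

### A.2 Lower Bound in Theorem 1

The idea is to place the advantage of the best action in its noisiest rounds. This uses the adversary's freedom to change the noise law together with the center.

**A smooth noise.** Let $U$ have density $f(y)=\cos^2(\pi y/2)$ on $[-1,1]$. For $x\ge0$, let $f_x^\pm$ be densities of $\pm1+xU$ with respect to a common measure. Define
$$L(x)=\int\frac{(f_x^+-f_x^-)^2}{2(f_x^++f_x^-)}\le1.$$
For $x>0$, since $\sqrt f$ is absolutely continuous on $\mathbb R$,
$$L(x)\le\int\Big(\sqrt{f_x^+}-\sqrt{f_x^-}\Big)^2\le\frac4{x^2}\int\big((\sqrt f)'\big)^2=\frac{\pi^2}{x^2}.$$
Consequently $\sqrt{L(x)}\le(1+\pi)/(1+x)$. Together with Cauchy–Schwarz, this gives
$$L(x)\le\frac{18}{(1+x)^2},\qquad\mathrm{TV}(f_x^+,f_x^-)\le\sqrt{L(x)}\le\frac5{1+x}.\tag{8}$$

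**The environments.** Given a function $\kappa=\kappa(X)\in[0,1/2]$, generate a pair $(\mu,\xi)$ as follows.

- With probability $2/3$, take $\mu$ uniform on $\{-1,1\}$ and $\xi=0$.
- Otherwise draw $X$. Take $\mu=-1$ with probability $(1+\kappa(X))/2$, and $\mu=1$ otherwise. Set $\xi=XU$ with an independent $U$.

For each sign $s$, we have $\mathbb P(\mu=s)\ge1/3$ and $\mathbb P(\mu=s,|\xi|>x)\le\mathbb P(X>x)/3$. So, given $\mu$, the noise is symmetric and has envelope $X$. Also $\mathbb E\mu=-\mathbb E\kappa/3$. Let $F^\kappa$ be the law of $\mu+\xi$.

In environment $i\ge1$, action $i$ uses $\kappa$ and all other actions use the zero function. In environment $0$, all actions use the zero function. The adversary draws all centers independently in advance, and lets $P_{t,i}$ be the corresponding conditional law of $\mu+\xi$. Every realized instance is admissible, and $\Delta_t=\mathbb E\kappa/3$.

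In the second branch with $X=x$, the densities under $\kappa$ and $0$ differ by $\kappa(f_x^--f_x^+)/2$. The density under $\kappa$ is at least $(f_x^++f_x^-)/4$. Convexity, the inequality $\mathrm{KL}\le\chi^2$, and (8) give
$$\mathrm{KL}(F^0\|F^\kappa)\le\tfrac23\mathbb E[\kappa^2L(X)]\le12\,\mathbb E\frac{\kappa^2}{V^2},\qquad\mathrm{TV}(F^0,F^\kappa)\le\mathbb E\frac\kappa V.\tag{9}$$

**The first term.** Take $Q_{t,i}=P_{t,i}$ and $\kappa=\frac1{10}\min\{1,V^2/\rho_X^2\}$. By (9) and (1),
$$T\,\mathrm{KL}(F^0\|F^\kappa)\le\frac{0.12\,T}{\rho_X^2}\,\mathbb E\min\{1,V^2/\rho_X^2\}=0.12K.$$
Lemma 6 gives regret at least $K\rho_X^2/120$.

**The second term.** Write $B=B_X(\beta)$. We may assume $\beta>0$, since otherwise $B=0$. For $r=B/(2\beta)$, the definition of $B$ implies $\mathbb P(V>r)\ge B/2$. Take
$$\kappa=\frac{B\,\mathbb I\{V>r\}}{4\,\mathbb P(V>r)}\le\frac12.$$
Then $\mathbb E\kappa=B/4$, and (9) gives $\mathrm{TV}(F^0,F^\kappa)\le B/(4r)\le\beta$.

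Contamination can now erase the difference, as in Chen et al. (2018). The measure $(1-\beta)\max\{F^0,F^\kappa\}$ has mass at most $(1-\beta)(1+\beta)\le1$, so it lies below some probability measure $H$. For an action with marginal law $F\in\{F^0,F^\kappa\}$, use the contaminating law $(H-(1-\beta)F)/\beta$.

Every observation then has law $H$, so Lemma 6 applies with $k_t=0$ and gives regret at least $TB/48$. The larger of the two lower bounds is at least $(K\rho_X^2+TB)/200$. ∎

### A.3 Lower Bound in Corollary 2

Draw all losses independently from $\mathrm{Ber}(1/2)$, except that in environment $i\ge1$ action $i$ uses $\mathrm{Ber}(1/2-\Delta_t)$, where
$$\Delta_t=\tfrac15\min\{1,(\rho_\varepsilon\varepsilon_t)^{-2}\}.$$
Let $h_0,h_1$ be the output densities of the round-$t$ channel on inputs $0$ and $1$. Privacy gives $|h_0-h_1|\le(e^{\varepsilon_t}-1)\min\{h_0,h_1\}$. As in Duchi et al. (2013), the divergence in Lemma 6 is therefore at most
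$$\Delta_t^2\int\frac{(h_0-h_1)^2}{\min\{h_0,h_1\}}\le\Delta_t^2(e^{\varepsilon_t}-1)^2\le3\Delta_t^2\varepsilon_t^2\le\frac{3\Delta_t}{5\rho_\varepsilon^2}.$$
Since $\sum_t\Delta_t=K\rho_\varepsilon^2/5$, these bounds sum to $0.12K$. Lemma 6 gives regret at least $K\rho_\varepsilon^2/20$. ∎

## B Proof of Proposition 1

The algorithm of [FTPL] plays the action minimizing its cumulative loss estimate plus fresh Laplace noise of scale $1/\eta$, where $\eta=\Theta(T^{-1/\alpha})$. For large $T$, it skips no loss in $\{-1,0\}$. It adds the observed loss, multiplied by a resampling count of at least one, to the estimate of the played action.

Use the loss vector $(-1,0)$ in the first $\lfloor T/4\rfloor$ rounds and $(0,-1)$ afterwards. During the first phase, the estimate of action 2 stays at zero. Action 1 is played with conditional probability at least $1/2$, and each such play lowers its estimate by at least one. With probability $1-o(1)$, action 1 ends the phase with a lead of at least $T/16$.

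In the second phase, playing action 1 changes neither estimate. Until action 2 is played, each round selects it with probability at most $2e^{-\eta T/32}$. Since $\eta T=\Theta(T^{1-1/\alpha})$, with probability $1-o(1)$ it is never played in this phase. The learner's expected loss is thus at least $-T/4-o(T)$, while action 2 has loss at most $-3T/4$. ∎

The gap in [FTPL] is the first inequality in the proof of its Lemma 5. It multiplies a one-sided bound on $w_{t,i}-w_{t+1,i}$ by a loss estimate that may be negative.
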